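# A sharp error bound for moment-based threshold estimation in the mixture thinning integer-valued threshold autoregressive process

Claude

*Autonomous unpublished manuscript*

**Abstract** In the threshold autoregression of Sheng, Wang and Sun (2023), binomial thinning acts on one side of an integer threshold and negative binomial thinning on the other. The regimes may share their conditional mean, and the threshold is then estimated from the conditional variance. We determine how accurate such estimation can be, for a fixed finite search range and a compact parameter set. Call an estimator $K_n$-valid if it is uniformly consistent over the Markov chains that have the model's conditional mean and variance, conditional kurtosis at most $K_n$, and transition probabilities bounded below on a fixed finite set. For $K_n\to\infty$, valid estimators exist if and only if $K_n=o(n)$. If the means agree and the threshold is interior to the search range, their smallest error probability under the original model is $\exp\{-(\kappa+o(1))n\log K_n/\sqrt{K_n}\}$, with $\kappa$ explicit. A closed-form estimator attains this bound, and its error is exponentially small when the means differ. For equal means, the same order is optimal for testing equality of the variance parameters under a fourth moment bound. Finally, joint minimization of the original variance score over parameters and threshold is shown to be inconsistent for some parameter values.

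## 1 Introduction

Threshold autoregressions describe a time series through regimes selected by its own past. For real-valued data with a discontinuous regression function, Chan (1993) proved that the least squares threshold estimator is $n$-consistent. For counts, Monteiro et al. (2012) and Yang et al. (2018) built threshold models from binomial and negative binomial thinning, respectively, and Wang et al. (2014) studied a threshold Poisson autoregression. In these models the threshold is an integer, so accuracy is measured by the probability of choosing a wrong value. For discrete parameters this probability typically decays exponentially; see Choirat and Seri (2012) for independent data.

Sheng, Wang and Sun (2023), hereafter SWS, let the thinning operator itself change at the threshold. Their BiNB-MTTINAR(1) process has a threshold even when its coefficients $\phi_1$ and $\phi_2$ coincide, although the conditional mean is then linear. For this case they proposed a threshold estimator and a Wald test based on the conditional variance. They recommend the estimator for long series on the evidence of simulations, and give no theory for it. In their Model B4 with $n=1500$, it finds the threshold in 61% of the runs, whereas conditional maximum likelihood finds it in all of them.

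How much of this gap can a better moment-based method close? Such a method should keep working whenever the two conditional moments are correctly specified. We show that this requirement rules out exponential accuracy at an interior threshold exactly when $\phi_1=\phi_2$. We then find the best possible accuracy, including the constant, and construct an estimator that attains it. The lower bound covers every estimator that meets the requirement, whatever its form.

Several ingredients are classical. Markov models specified by two conditional moments are the quasi-likelihood models of Wefelmeyer (1996). Changing a moment by placing a small mass far in the tail goes back to Bahadur and Savage (1956), and we combine it with the change of measure behind the Chernoff–Stein lemma. Our truncation follows Huber (1964). Catoni (2012) and Devroye et al. (2016) used related devices to obtain worst-case deviation bounds under bounded kurtosis.

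The closest results on error exponents concern independent data and fixed hypotheses. Pandit and Meyn (2006) treat moment classes on a compact space, Canay and Otsu (2012) treat tests of moment conditions, and Degenne and Serré (2026) treat general composite nulls. In our problem the exponent at speed $n$ is zero, and the task is to find the speed and constant that replace it. We know of no earlier result that does this for a threshold model.

Section 2 defines the model and its moment class. Section 3 gives the lower bound, the optimal estimator and the testing result. Section 4 examines the estimator of SWS and gives a counterexample to its consistency. Section 5 concludes, and the Appendix contains the proofs.

## 2 The BiNB-MTTINAR(1) model and its moment class

Fix a known $R\in\{0,1\}$, an initial value $X_0=x_0$, a search range $\mathcal S=\{\underline r,\dots,\bar r\}$ with $0\le\underline r<\bar r$, and a parameter set
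$$\Theta=[\underline\phi,\bar\phi]^2\times[\underline\lambda,\bar\lambda],\qquad 0<\underline\phi<\bar\phi<1,\quad 0<\underline\lambda<\bar\lambda<\infty .$$
Given $r\in\mathcal S$, a state $x$ is of *type 1* if $R=0$ and $x\le r$, or if $R=1$ and $x>r$. All other states are of *type 2*.

**Definition 2.1** (SWS). Let $\theta=(\phi_1,\phi_2,\lambda)\in\Theta$. Given the past, with $X_{t-1}=x$ of type $k$, the value $X_t$ is the sum of $x$ counting variables with mean $\phi_k$ and one innovation with mean $\lambda$, all independent. For $k=1$ the counting variables are Bernoulli and the innovation is Poisson. For $k=2$ both are geometric on $\mathbb N_0$.

We write $P=P_{\theta,r}$ for both the kernel and the law of this process, and $\pi$ for its stationary distribution. If $r=0$, the coefficient of the lower regime has no effect, and we set it equal to the other coefficient.

For $x$ of type $k$, put
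$$m(x)=\phi_kx+\lambda,\quad v_1(x)=m(x)-\phi_k^2x,\quad \Delta(x)=2\phi_k^2x+\lambda^2,\quad v_2(x)=v_1(x)+\Delta(x).$$
The row $P(x,\cdot)$ has mean $m(x)$ and variance $v(x):=v_k(x)$. Let $B=\max\{\bar r+2,\lceil(\bar\lambda+1)/(1-\bar\phi)\rceil\}$.

**Definition 2.2.** The *moment class* $\mathcal M_r(K,\eta)$ consists of the kernels $Q$ on $\mathbb N_0$ such that

(i) for some $\theta\in\Theta$, every row $Q(x,\cdot)$ has the mean and variance of $P_{\theta,r}(x,\cdot)$;

(ii) the fourth central moment of every row $Q(x,\cdot)$ is at most $Kv(x)^2$;

(iii) $Q(x,y)\ge\eta$ for all $x,y\le B$.

An estimator $\hat r_n=\hat r_n(X_0,\dots,X_n)$ is *$K_n$-valid* if, for every $\eta>0$,
$$\max_{r\in\mathcal S}\ \sup_{Q\in\mathcal M_r(K_n,\eta)}Q(\hat r_n\ne r)\longrightarrow0 .$$

**Remark 2.1.** Condition (iii) ensures that the states next to the threshold are visited. The row $P(x,\cdot)$ has variance of order $1+x$ and fourth cumulant $O(1+x)$, uniformly in $\Theta$. Hence there are $K_0$ and $\eta_0>0$ such that $P_{\theta,r}\in\mathcal M_r(K_0,\eta_0)$ for all $\theta$ and $r$.

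Let $N_x=\#\{1\le t\le n:X_{t-1}=x\}$ and $\bar v=2+\bar\lambda+\bar\lambda^2$. Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and bounds involving $n$ hold for all large $n$.

**Proposition 2.1.** Let $x\le B$.

(i) Suppose $Q$ satisfies Definition 2.2(iii), and each row $Q(y,\cdot)$ has mean at most $\bar\phi y+\bar\lambda$ and variance at most $\bar v(1+y)$. Then $\sup_t\mathrm E_QX_t^2\le C$, the mean time to hit $x$ from $y$ is at most $y+C$, and $Q(N_x<cn)\le C/n$. For fixed $\eta$ the constants are uniform in $Q$.

(ii) Under $P$, $\sup_t\mathrm Ee^{uX_t}<\infty$ for some $u>0$. For every $\varepsilon>0$ there is $c>0$ such that $P(N_x<(1-\varepsilon)n\pi(x))\le e^{-cn}$.

## 3 Inference for the threshold

Let $x_*=r+R$ be the type 1 state next to the threshold. The threshold $r'=r+2R-1$ changes the type of $x_*$ and of no other state. If $\underline r<r<\bar r$, then $r'\in\mathcal S$. Define
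$$a_n=\frac{n\log K_n}{\sqrt{K_n}},\qquad \kappa=\frac{\pi(x_*)\,\Delta(x_*)^{3/2}}{2\,v_2(x_*)}. \tag{3.1}$$

### 3.1 Lower bound

**Theorem 3.1.** Let $K_n\to\infty$.

(i) If $K_n/n\not\to0$, no estimator is $K_n$-valid.

(ii) If $K_n=o(n)$, $\phi_1=\phi_2$ and $r'\in\mathcal S$, then every $K_n$-valid estimator satisfies
$$P_{\theta,r}(\hat r_n\ne r)\ge\exp\{-(\kappa+o(1))a_n\}.$$

**Remark 3.1.** When $\phi_1=\phi_2$, moving the threshold to $r'$ only requires adding $\Delta=\Delta(x_*)$ to the variance of one row. A mass $\Delta/M^2$ at a distant point $M$ does this, and the kurtosis bound allows $M\approx v_2\sqrt{K_n/\Delta}$. About $n\pi(x_*)\Delta/M^2$ such values then occur, and each costs $M\log M$ in log-probability under a Poisson tail. The product is asymptotic to $\kappa a_n$. The competing chain has the same $\theta$, so the bound persists when $\theta$ is known.

### 3.2 An estimator attaining the bound

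For $x\le\bar r+1$, let $\hat m_x$ be the average of the $X_t$ with $X_{t-1}=x$. Put $\hat\phi_x=(\hat m_x-\hat m_0)/x$ for $x\ge1$, and $\hat\phi_0=\hat\phi_1$. Here the subscripts refer to states. Define
$$\hat v_x=\hat m_x-x\hat\phi_x^2,\qquad \hat\Delta_x=2x\hat\phi_x^2+\hat m_0^2,\qquad \hat L_x=\tfrac23(\hat v_x+\hat\Delta_x)\sqrt{K_n/\hat\Delta_x}.$$
With $\psi_L(z)=\min\{z^2,L|z|\}$, the truncated variance at $x$ is
$$T_x=\frac1{N_x}\sum_{t\le n:\,X_{t-1}=x}\psi_{\hat L_x}(X_t-\hat m_x). \tag{3.2}$$
Let $\delta_n=K_n^{-1/5}+(K_n/n)^{1/3}$. The estimator $\hat r_n^*$ is computed in two steps.

**Step 1.** If $\max_{s\in\mathcal S}|\hat\phi_{s+1}-\hat\phi_s|>\delta_n$, return a maximizer.

**Step 2.** Otherwise, *mark* each state $x$ with
$$T_x\le\hat v_x+(\tfrac23-\delta_n)\hat\Delta_x. \tag{3.3}$$
If $R=0$, return the largest marked $s\in\mathcal S$. If $R=1$, return the smallest $s\in\mathcal S$ such that $s+1$ is marked.

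If a required quantity is undefined, return $\underline r$. The computation takes two passes through the data and needs no numerical optimization.

**Theorem 3.2.** Let $K_n\to\infty$ and $K_n=o(n)$. Then $\hat r_n^*$ is $K_n$-valid, and for every $\theta\in\Theta$ and $r\in\mathcal S$,
$$P_{\theta,r}(\hat r_n^*\ne r)\le\begin{cases}\exp\{-(\kappa-o(1))a_n\},&\phi_1=\phi_2,\\ e^{-cn},&\phi_1\ne\phi_2 .\end{cases}$$

Thus Theorem 3.1 is sharp, and one estimator attains it at all the parameter values that it covers.

We next consider the two ends of the range of $K_n$. For a constant $K\le\infty$, let $\tilde r_{n,K}$ use Step 2 alone, with $K$ in place of $K_n$ and $\frac12$ in place of $\frac23-\delta_n$. We set $\psi_\infty(z)=z^2$.

**Corollary 3.1.** Let $\phi_1=\phi_2$ and $r'\in\mathcal S$.

(i) For fixed $K\in[K_0,\infty)$, the estimator $\tilde r_{n,K}$ is $K$-valid and $P(\tilde r_{n,K}\neq r)\le e^{-cn}$.

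(ii) If $\hat r_n$ is consistent under each fixed member of every moment class, then $P(\hat r_n\ne r)\ge e^{-o(n)}$.

(iii) If $\hat r_n$ is $K_n$-valid for every sequence $K_n=o(n)$, then $P(\hat r_n\ne r)\ge e^{-C\sqrt n\log n}$. The estimator $\tilde r_{n,\infty}$ is valid for all these sequences and satisfies $P(\tilde r_{n,\infty}\ne r)\le e^{-c\sqrt n\log n}$.

By part (i), the model itself permits exponential accuracy. The loss in Theorem 3.1 comes from tolerating a growing kurtosis.

### 3.3 Tests for the conditional variance parameters

The same order arises in a testing problem in which every competing chain is a thinning model. Let $r\in\mathcal S$ be known, with $r\ge1$. The variance Wald test of SWS addresses
$$H_0:\ \sigma_1^2=\sigma_2^2\ \text{ and }\ b_1=b_2,$$
where $\sigma_k^2$ and $b_k$ are the variances of the counting variables and of the innovation in regime $k$.

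Let $\mathcal N(K,\eta)$ consist of the chains obtained from Definition 2.1 by allowing arbitrary counting and innovation laws on $\mathbb N_0$, subject to the following conditions. Their means are given by some $\theta\in\Theta$, their variances satisfy $H_0$ and are at most $\bar v$, and their fourth moments are at most $K$. The kernel satisfies Definition 2.2(iii). A test has *asymptotic level $\alpha$* if, for every $\eta>0$,
$$\limsup_n\sup_{Q\in\mathcal N(K_n,\eta)}Q(\text{reject})\le\alpha .$$

**Theorem 3.3.** Let $K_n\to\infty$, $K_n=o(n)$, $0<\alpha<1$ and $\phi_1=\phi_2$.

(i) Every test of asymptotic level $\alpha$ satisfies $P_{\theta,r}(\text{accept})\ge e^{-Ca_n}$.

(ii) Compute (3.2) for $x=x_*-1,x_*,x_*+1$ with $\gamma\sqrt{K_n}$ in place of $\hat L_x$, and reject when
$$T_{x_*-1}-2T_{x_*}+T_{x_*+1}>\underline\lambda^2/2 .$$
For a large enough constant $\gamma=\gamma(\Theta,B)$, this test has asymptotic level $0$ and $P_{\theta,r}(\text{accept})\le e^{-ca_n}$.

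## 4 The conditional least squares estimator

Let $m_{\theta',s}$ and $v_{\theta',s}$ be the conditional mean and variance functions of $P_{\theta',s}$. The variance score of SWS, their equation (3.4), is
$$\tilde Q_n(\theta',s)=\sum_{t=1}^n\Big[\{X_t-m_{\theta',s}(X_{t-1})\}^2-v_{\theta',s}(X_{t-1})\Big]^2 .$$
They do not spell out which $\theta'$ enters the search over $s$, but they note that the score also yields an estimate of $\theta$. We therefore read their estimator as
$$\hat r^{(2)}_{CLS}\in\arg\min_{s\in\mathcal S}\ \inf_{\theta'}\tilde Q_n(\theta',s).$$
Both results of this section concern this reading.

**Proposition 4.1.** Let the infimum be taken over $\Theta$, and let $r<\bar r$. For every $\theta\in\Theta$,
$$P_{\theta,r}(\hat r^{(2)}_{CLS}\ne r)\ge\exp\{-Cn^{1/3}(\log n)^R\}.$$

This speed is well below the $\sqrt n\log n$ of Corollary 3.1(iii). For some parameters the error probability does not even tend to zero.

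**Proposition 4.2.** Let $R=1$, $r=1$, $\lambda=1/4$ and $\phi_1=\phi_2=\phi$, with $\phi>0$ sufficiently small. Take the infimum over $(0,1)^2\times(0,\infty)$, or over any subset containing $\theta^\circ=(\frac14,\frac14,\frac12)$. Then almost surely, for all large $n$,
$$\inf_{\theta'}\tilde Q_n(\theta',0)<\inf_{\theta'}\tilde Q_n(\theta',1).$$
The 10% and 90% quantiles of $\pi$ are $0$ and $1$. With the search range between the corresponding sample quantiles, as in the simulations of SWS, $\hat r^{(2)}_{CLS}$ therefore converges almost surely to the wrong threshold $0$.

The cause is skewness. By identity (A.9) below, a fitted mean that is too large can reduce the expected score, and the wrong regime can exploit this better than the right one.

## 5 Conclusions

For the BiNB-MTTINAR(1) process with equal conditional means and an interior threshold, we found the best error probability of an estimator that relies on two conditional moments and a growing kurtosis bound. A closed-form estimator attains it. With unequal means, the same estimator is exponentially accurate.

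The lower bounds do not restrict procedures that give up validity on the moment class, as likelihood methods may. Our results are asymptotic, and we have not studied finite-sample performance. The exact constant in Theorem 3.3 remains open.

## Appendix

**Proof of Proposition 2.1.** (i) The bound on the means gives $\sup_t\mathrm E_QX_t\le C$. It follows that $\mathrm E_QX_t^2\le\bar\phi^2\mathrm E_QX_{t-1}^2+C$, which bounds the second moments.

Put $d=(\bar\lambda+1)/\eta$ and $V(y)=y+d\,I\{y\ne x\}$. For $y>B$ the row mean is at most $y-1$. For $y\le B$ we have $QV(y)\le y+\bar\lambda+d(1-\eta)$. In both cases
$$QV(y)\le y+d-1=V(y)-1+d\,I\{y=x\}.$$
Optional stopping bounds the mean hitting time by $V(y)$. Summing the drift inequality gives $0\le V(x_0)-n+dN_x+W_n$, where $W_n$ is a centered martingale with variance at most $Cn$. Chebyshev's inequality yields $Q(N_x<n/(2d))\le C/n$.

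(ii) A Bernoulli, Poisson or geometric variable with mean $a\le\max(1,\bar\lambda)$ has log moment generating function at most $a(u+Cu^2)$ for small $u>0$. Hence, for small $u$, the function $U(y)=e^{uy}$ satisfies $PU\le\frac12U+C\,I_F$ with $F$ finite. This holds uniformly over $\phi_1,\phi_2\in[0,\bar\phi]$, and it bounds $\mathrm EU(X_t)$.

All transition probabilities are positive. The drift inequality therefore implies that the chain is ergodic, and that the hitting and return times of $x$ have a finite exponential moment (Meyn and Tweedie, 2009, Chapter 15). Successive return times are i.i.d. with mean $1/\pi(x)$, so Chernoff's bound gives the last claim. $\square$

**Proof of Theorem 3.1.** A type 1 row is the convolution of a Poisson law with a law of finite support. For fixed $x$ of type 1, therefore,
$$\log P(x,y)=-y\log y+O(y),\qquad y\to\infty. \tag{A.1}$$
Write $D$ for relative entropy, and $D_n$ for that of the law of $(X_1,\dots,X_n)$ under a kernel $Q$ with respect to $P$. The chain rule and the data processing inequality give, for every event $F$ determined by the sample,
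$$D_n=\sum_{t=0}^{n-1}\mathrm E_QD\big(Q(X_t,\cdot)\,\|\,P(X_t,\cdot)\big),\qquad Q(F)\log\frac1{P(F)}\le D_n+\log2. \tag{A.2}$$

*The competing chain.* Take $\phi_1=\phi_2$ and $r,r'\in\mathcal S$. For part (i), such a choice exists because $\mathcal S$ has at least two points. Write $p=P(x_*,\cdot)$, $\Delta=\Delta(x_*)$ and $v_2=v_2(x_*)$. With $\mathbf 1_y$ the unit mass at $y$, set
$$q_M=p+\frac{\Delta}{M(M-1)}\big\{\mathbf 1_M+(M-1)\mathbf 1_0-M\mathbf 1_1\big\}.$$
For large integers $M$ this is a probability law. It has the mean of $p$, variance exactly $v_2$, and fourth central moment $(1+o(1))\Delta M^2$.

Let $Q_M$ be $P$ with row $x_*$ replaced by $q_M$. Its rows have the means and variances of $P_{\theta,r'}$. By Remark 2.1 we can choose integers $M=M_n\sim v_2\sqrt{K_n/\Delta}$ such that $Q_M\in\mathcal M_{r'}(K_n,\eta_0/2)$.

(i) We have $\sum_y(\sqrt{p(y)}-\sqrt{q_M(y)})^2=O(M^{-2})$. The Hellinger affinity $\rho_n$ of the two path laws is thus at least $(1-C/M^2)^n$. Along a subsequence with $K_n\ge cn$, it stays bounded away from zero. Le Cam's inequality gives
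$$P(\hat r_n\ne r)+Q_M(\hat r_n\ne r')\ge\rho_n^2/2,$$
which rules out validity.

(ii) The points $0$ and $1$ contribute $O(1/M)$ to $D(q_M\|p)$. By (A.1),
$$D(q_M\|p)=(1+o(1))\,\Delta\,\frac{\log M}{M}.$$
Let $h(y)$ be the mean time to hit $x_*$ from $y$ under $P$, with $h(x_*)=0$. Kac's formula gives $Ph(y)=h(y)-1+I\{y=x_*\}/\pi(x_*)$. Since $h(y)\le y+C$,
$$Q_Mh(y)=h(y)-1+I\{y=x_*\}\{1/\pi(x_*)+O(1/M)\}.$$
Sum this along the path and use $\mathrm E_{Q_M}h(X_n)\le C$. The result is $\mathrm E_{Q_M}N_{x_*}=(1+o(1))n\pi(x_*)$. Therefore
$$D_n=\mathrm E_{Q_M}N_{x_*}\cdot D(q_M\|p)=(\kappa+o(1))a_n.$$
Validity gives $Q_M(\hat r_n=r')\to1$. As $a_n\to\infty$, (A.2) with $F=\{\hat r_n=r'\}$ proves the claim. $\square$

**Proof of Theorem 3.2.** The function $\psi_L$ is nondecreasing in $L$. Since $y-4y^3/27\le1$ for $y\ge0$,
$$z^2-\frac{4z^4}{27L^2}\le\psi_L(z)\le z^2. \tag{A.3}$$
Moreover, $|\psi_L'(z)|\le2|z|$ wherever the derivative exists, and $\psi_{L'}/\psi_L$ lies between $1$ and $L'/L$. Thus
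$$|\psi_L(z+a)-\psi_L(z)|\le|a|(2|z|+|a|),\qquad|\psi_{L'}(z)-\psi_L(z)|\le|L'/L-1|\,z^2. \tag{A.4}$$

For a state $x$, let $\xi$ be a draw from its row minus $m(x)$. Let $A_xf$ be the average of $f(X_t-m(x))$ over the $t\le n$ with $X_{t-1}=x$. Put $L_x=\frac23v_2(x)\sqrt{K_n/\Delta(x)}$. For a kernel in $\mathcal M_r(K_n,\eta)$, (A.3) gives
$$\mathrm E\psi_{L_x}(\xi)\le v_1(x)\ \ \text{(type 1)},\qquad \mathrm E\psi_{L_x}(\xi)\ge v_2(x)-\tfrac13\Delta(x)=v_1(x)+\tfrac23\Delta(x)\ \ \text{(type 2)}. \tag{A.5}$$

*(a) Validity.* Fix $\eta$. All stochastic orders in this part are uniform over the moment class. The quantity $N_x(A_xf-\mathrm Ef(\xi))$ is a sum of martingale differences with variance at most $n\mathrm Ef(\xi)^2$. By Proposition 2.1(i),
$$A_xf=\mathrm Ef(\xi)+O_p\big(\{\mathrm Ef(\xi)^2/n\}^{1/2}\big).$$
Since $\Delta(x)\ge\underline\lambda^2$, the differences $\hat m_x-m(x)$, $\hat v_x-v_1(x)$, $\hat\Delta_x-\Delta(x)$ and $\hat L_x/L_x-1$ are all $O_p(n^{-1/2})$. So is $\hat\phi_{s+1}-\hat\phi_s$ for $s\ne r$. Hence the probability that Step 1 returns a wrong value tends to zero.

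By (A.4) and the bound $\mathrm E\psi_{L_x}(\xi)^2\le CK_n$,
$$T_x=\mathrm E\psi_{L_x}(\xi)+O_p(\sqrt{K_n/n}).$$
We have $\sqrt{K_n/n}=o(\delta_n)$ and $\delta_n\to0$. By (A.5), with probability tending to one, the marked states are exactly the type 1 states $x\le\bar r+1$. Step 2 then returns $r$.

*(b) Deviations under $P$.* By the strong Markov property, the values following successive visits to $x$ are i.i.d. with law $P(x,\cdot)$. This law has a finite exponential moment. Let $f$ be fixed and of at most linear growth. Proposition 2.1(ii), Bernstein's inequality and a union bound over the values of $N_x$ give
$$P(|A_xf-\mathrm Ef(\xi)|>\delta)\le Cne^{-cn\delta^2},\qquad0<\delta\le1. \tag{A.6}$$

Now fix $a>0$, and let $L=L(n)\to\infty$ be deterministic with $L=O(\sqrt n)$. Choose a constant $\ell$ with $\mathrm E\psi_{\ell}(\xi)>v(x)-a/2$. Monotonicity in $L$ and (A.6) give
$$P(A_x\psi_L\le v(x)-a)\le e^{-cn}. \tag{A.7}$$
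For $x$ of type 1, we claim that
$$P(A_x\psi_L\ge v(x)+a)\le\exp\Big\{-(1-o(1))\,\pi(x)\,a\,\frac{n\log L}{L}\Big\}. \tag{A.8}$$

To prove this, fix $\varepsilon\in(0,1)$ and put $u=(1-\varepsilon)\log L/L$. For $L\ge3$ and $|z|\ge3$,
$$u\psi_L(z)\le(1-\varepsilon)|z|\log|z|.$$
This is immediate for $|z|>L$. For $|z|\le L$ it holds because $\log y/y$ decreases on $[3,\infty)$. Consequently
$$0\le\frac{e^{u\psi_L(\xi)}-1}{u}\le C\xi^2\exp\{(1-\varepsilon)|\xi|\log(1+|\xi|)\},$$
and the right side is integrable by (A.1). Dominated convergence gives $\log\mathrm Ee^{u\psi_L(\xi)}=u\{v(x)+o(1)\}$.

Apply Chernoff's bound for each value $N_x\ge(1-\varepsilon)n\pi(x)$. The probability in (A.8) is then at most
$$e^{-cn}+n\exp\{-(1-\varepsilon)n\pi(x)\,u\,(a-o(1))\}.$$
Here $nu=o(n)$ and $\log n=o(nu)$. Letting $\varepsilon\downarrow0$ proves (A.8).

*(c) The error under $P$.* Suppose $\phi_1\ne\phi_2$, so that $r\ge1$. By (A.6), outside an exponentially small event, each $\hat\phi_x$ with $x\ge1$ is within $|\phi_1-\phi_2|/5$ of the coefficient of its regime. Step 1 then returns $r$.

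Suppose $\phi_1=\phi_2$. Step 1 returns a value only if $|\hat m_x-m(x)|>\delta_n/4$ for some $x$. By (A.6) this has probability at most $Cn\exp(-cnK_n^{-2/5})$. This is negligible, because $a_n=o(nK_n^{-2/5})$.

Fix a small $\varepsilon>0$. By (A.4) and (A.6), outside an exponentially small event we have $|\hat v_x-v_1(x)|\le\varepsilon$, $|\hat\Delta_x-\Delta(x)|\le\varepsilon$ and
$$A_x\psi_{(1-\varepsilon)L_x}-\varepsilon\le T_x\le A_x\psi_{(1+\varepsilon)L_x}+\varepsilon$$
for all $x\le\bar r+1$. By (A.7), the probability that some type 2 state is marked is exponentially small.

If no type 2 state is marked, Step 2 errs only when $x_*$ is unmarked. Outside the exceptional event above, this implies
$$A_{x_*}\psi_{(1+\varepsilon)L_{x_*}}\ge v(x_*)+\tfrac23\Delta(x_*)-4\varepsilon .$$
Apply (A.8) and let $\varepsilon\downarrow0$. The resulting exponent is
$$\pi(x_*)\cdot\tfrac23\Delta(x_*)\cdot\frac{n\cdot\frac12\log K_n}{\frac23v_2(x_*)\sqrt{K_n/\Delta(x_*)}}=\kappa a_n.\qquad\square$$

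**Proof of Corollary 3.1.** Both validity claims follow from part (a) of the preceding proof. Indeed, (A.5) leaves a fixed margin on both sides of $v_1+\Delta/2$, and it also holds with $L_x=\infty$.

(i) For fixed $K$, the function $\psi_{L_x}$ is fixed and has linear growth. The bound follows from (A.4), (A.5) and (A.6).

(ii) Apply (A.2) to $Q_M$ with $M$ fixed. This gives
$$\limsup_n n^{-1}\log\{1/P(\hat r_n\ne r)\}\le D(q_M\|p),$$
and the right side tends to zero as $M\to\infty$.

(iii) Suppose $P(\hat r_n\ne r)\le\exp(-w_n\sqrt n\log n)$ along a subsequence with $w_n\to\infty$. We may assume $w_n\le\sqrt n$. Take $K_n=n/w_n$ on the subsequence and $K_n=\sqrt n$ elsewhere. On the subsequence $a_n\le\sqrt{nw_n}\log n$, which contradicts Theorem 3.1(ii).

For the upper bound, (A.1) shows that, except with probability $e^{-c\sqrt n\log n}$, all values following visits to $x_*$ lie within $\sqrt n$ of $m(x_*)$. On that event $A_{x_*}\psi_\infty=A_{x_*}\psi_{\sqrt n}$. Now repeat the analysis of Step 2 in part (c), using (A.7) and (A.8) with $L=\sqrt n$. $\square$

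**Proof of Theorem 3.3.** (i) Write $\phi=\phi_1=\phi_2$, and leave regime 2 unchanged. In regime 1, give the counting variables and the innovation the laws of the independent sums
$$\mathrm{Ber}(\phi-M\tau)+M\,\mathrm{Ber}(\tau),\qquad\mathrm{Poi}(\lambda-M\tau')+M\,\mathrm{Ber}(\tau').$$
The means are unchanged. For large $M$, the intermediate value theorem gives $\tau,\tau'=O(M^{-2})$ for which the variances are $\phi(1+\phi)$ and $\lambda(1+\lambda)$. Thus $H_0$ holds. The fourth moments are $O(M^2)$, and the resulting kernel $Q$ tends to $P$ entrywise. Hence $Q\in\mathcal N(K_n,\eta_0/2)$ for $M=\lfloor c\sqrt{K_n}\rfloor$ with $c$ small.

Let $x$ be of type 1, and write $p_x=P(x,\cdot)$. The row $Q(x,\cdot)$ is the law of $S+MJ$ with $S$ and $J$ independent. Here $S$ has the law $p_x'$ of $\mathrm{Bin}(x,\phi-M\tau)+\mathrm{Poi}(\lambda-M\tau')$, and $J$ is a sum of $x+1$ Bernoulli variables with means $O(M^{-2})$. Convexity of relative entropy gives
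$$D(Q(x,\cdot)\|p_x)\le D(p_x'\|p_x)+\mathrm E\log\frac{p_x(S)}{p_x(S+MJ)}.$$
The first term is at most $C(1+x)/M^2$ by data processing. The Poisson component gives $p_x(y+1)\ge\lambda p_x(y)/(y+1)$. The second term is therefore at most
$$M\,\mathrm E\big[J\{\log(M/\lambda)+S+J\}\big]\le C(1+x)^2\,\frac{\log M}{M}.$$
Proposition 2.1(i) now yields $D_n\le Ca_n$. Since $Q(\text{accept})\ge1-\alpha-o(1)$, the claim follows from (A.2).

(ii) Under $H_0$ the conditional variance is affine in $x$, so its second difference vanishes. The rows $x\le B$ have fourth central moments at most $CK_n$, with $C$ independent of $\eta$. By (A.3) and the argument of part (a) in the proof of Theorem 3.2, each $T_x$ differs from the row variance by at most $C/\gamma^2+o_p(1)$, uniformly over the null class. For large $\gamma$, the size thus tends to zero.

Under $P$, the function $v_1$ is affine and exactly one of the states $x_*\pm1$ is of type 2. The second difference of $v$ at $x_*$ is therefore at least $\underline\lambda^2$. Acceptance requires either $T_x\le v(x)-\underline\lambda^2/8$ at one of $x=x_*\pm1$, or $T_{x_*}\ge v(x_*)+\underline\lambda^2/8$. By (A.4) and (A.6)–(A.8), these events have total probability at most $e^{-ca_n}$. $\square$

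**Proof of Proposition 4.1.** By ergodicity, Proposition 2.1(ii) and Markov's inequality, there is $C_0$ such that the event
$$\Big\{X_{n-2}=r+1,\ \ \sum_{t=0}^{n-2}(1+X_t)^4\le C_0n\Big\}$$
has probability bounded away from zero. On this event, the first $n-2$ terms of $\tilde Q_n(\theta',s)$ sum to a value in $[0,C_1n]$, for all $\theta'\in\Theta$ and $s\in\mathcal S$.

Require in addition that $X_{n-1}=M$ and $X_n=0$. We have $P(M,0)\ge e^{-CM}$. The innovation at $r+1$ is geometric if $R=0$ and Poisson if $R=1$, so $P(r+1,M)\ge\exp\{-CM(\log M)^R\}$.

For a candidate $(\theta',s)$, let $a$ be the coefficient of the upper regime and $b$ the coefficient used at state $r+1$. Uniformly over $\Theta$, the last two terms of the score sum to
$$M^4(1+a^4)+M^3\{G(a,\lambda')-4(r+1)b\}+O(M^2),$$
where $G$ is a polynomial that does not depend on $s$.

For $s=r$ we have $b=a$. Compare any such candidate with the one having $s=r+1$, the same $\lambda'$, upper coefficient $\underline\phi$ and lower coefficient $\bar\phi$. The last two terms of the former exceed those of the latter by at least
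$$M^4(a^4-\underline\phi^4)-CM^3(a-\underline\phi)+4(r+1)(\bar\phi-\underline\phi)M^3-CM^2.$$
Since $a^4-\underline\phi^4\ge4\underline\phi^3(a-\underline\phi)$, this is at least $(\bar\phi-\underline\phi)M^3$ for large $M$. With $M=\lceil C_2n^{1/3}\rceil$ and $C_2$ large, it exceeds $C_1n$. Then $r$ is not a minimizer, and the stated bound follows. $\square$

**Proof of Proposition 4.2.** Let $Y$ have mean $m$, variance $v>0$, third central moment $\mu_3$ and a finite fourth moment. For a fitted mean $\mu=m+a$ and a fitted variance $w$,
$$H(\mu,w):=\mathrm E\{(Y-\mu)^2-w\}^2=\mathrm{Var}\{(Y-m)^2\}+g,\qquad g=4va^2-4\mu_3a+(w-v-a^2)^2. \tag{A.9}$$
The function $H$ is coercive, locally uniformly in the first four moments of $Y$. Its infimum over a fixed closed set is therefore continuous in those moments.

Write $H_x$ and $g_x$ for the versions belonging to row $x$. When $s=1$, the fitted pair at state $x$ lies in $\Gamma_x$, where
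$$\Gamma_0=\{w=\mu+\mu^2\},\qquad\Gamma_1=\{w\ge\mu+\mu^2/2\},\qquad\Gamma_x=\mathbb R^2\quad(x\ge2).$$
For $x=1$ this follows from $\mu=\phi_2'+\lambda'$ and $w=\mu+\phi_2'^2+\lambda'^2$.

Group the terms of the score by the value of $X_{t-1}$. The ergodic theorem, the continuity just noted and Fatou's lemma give, almost surely,
$$\liminf_n\frac1n\Big\{\inf_{\theta'}\tilde Q_n(\theta',1)-\tilde Q_n(\theta^\circ,0)\Big\}\ge\Lambda(\phi):=\sum_x\pi(x)\Big(\inf_{\Gamma_x}g_x-g_x^\circ\Big).$$
Here $g_x^\circ$ is evaluated at the pair fitted by $(\theta^\circ,0)$. That pair is $(\frac12,\frac34)$ for $x=0$, and $(\frac12+\frac x4,\frac12+\frac{3x}{16})$ for $x\ge1$.

As $\phi\downarrow0$, the kernels converge entrywise, and by the proof of Proposition 2.1(ii) the stationary laws have a uniformly bounded exponential moment. They therefore converge to the unique stationary law at $\phi=0$. The bracket in $\Lambda$ is continuous in $\phi$ and bounded by $C(1+x)^4$. Hence $\Lambda(\phi)\to\Lambda(0)$, and it suffices to show that $\Lambda(0)>0$.

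At $\phi=0$, rows $0$ and $1$ are geometric with $(m,v,\mu_3)=(\frac14,\frac5{16},\frac{15}{32})$. The other rows are Poisson with $m=v=\mu_3=\frac14$. The law $\pi$ is a mixture of these two laws, so
$$0.77\le\pi(0)\le0.8,\qquad\pi(1)\ge0.16,\qquad\pi(x)\le\tfrac45\,5^{-x}\quad(x\ge2).$$
These bounds also give the claim about the quantiles.

*State 0.* On $\Gamma_0$ we have $g_0=\frac72a^2-\frac{15}8a$, with minimum $-\frac{225}{896}$. Also $g_0^\circ=-\frac14$. This state contributes at least $-\frac1{896}$.

*State 1.* Here $g_1^\circ=-\frac{39}{64}$. Put $f(a)=\frac54a^2-\frac{15}8a$ and $j(a)=\frac54a-\frac12a^2-\frac1{32}$. On $\Gamma_1$ we have $g_1\ge f(a)+\max\{j(a),0\}^2$. There are three cases.

- Outside $[\frac13,\frac54]$, $f\ge-\frac12$.
- On $[\frac13,\frac12]$, $f\ge-\frac58$ and $j\ge\frac{95}{288}$.
- On $[\frac12,\frac54]$, $f\ge-\frac{45}{64}$ and $j\ge\frac{15}{32}$.

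In each case $g_1\ge-0.52$. This state contributes at least $0.16\times0.089>0.014$.

*States $x\ge2$.* Here $\inf g_x=-\frac14$, and
$$g_x^\circ+\frac14=\frac{(x-1)^2}{16}+\frac{(x^2-x-3)^2}{256}.$$
The geometric law with mean $\frac14$ has first four moments $\frac14,\frac38,\frac{23}{32},\frac{57}{32}$. Summing against the weights $\frac45\,5^{-x}$ over $x\ge2$ therefore gives
$$\frac1{25}\Big(\frac{15}{128}+\frac{263}{8192}\Big)<0.006.$$

Altogether, $\Lambda(0)>0.014-\frac1{896}-0.006>0$. $\square$
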